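\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\region}{\mathcal{R}_{sosp}}
\newcommand{\ts}{\tau_{sosp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{On the Sharp Dimension-Free Hitting Time of Stochastic Gradient Langevin Dynamics to Second Order Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) leaves saddle points by injecting Gaussian noise into all $d$ coordinates. \citet{chen2020} bounded its hitting time to second order stationary points by a quantity that grows at least like $d^6$. Later work on perturbed stochastic gradient descent lowered this to $\widetilde O(d\epsilon^{-4})$ for constant step sizes. We remove the dimension altogether. If the trace of the Hessian is at most $D$ and the gradient noise has variance at most $B_2$, then SGLD hits an $\epsilon$-second order stationary point in $\widetilde O(\Delta C_2\epsilon^{-2}+\Delta DB_2\epsilon^{-4})$ expected iterations, where $\Delta$ bounds the initial value and $C_2\le D$ bounds the norm of the Hessian. Neither the bound nor the tuning involves $d$, even inside a logarithm. The stochastic gradients may be discontinuous, and the analysis covers decreasing step sizes. We also prove that the bound is optimal for SGLD up to logarithmic factors, and that there is a threshold for the squared volatility near $\epsilon^2/D$, above which the hitting time can be exponential in $d$. Our proof does not confine the iterates to a neighborhood of the saddle point. It controls the curvature along the trajectory by supermartingales built from translates of the objective.
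\end{abstract}

\section{Introduction}

Many learning problems ask for a minimizer of a nonnegative, nonconvex function
\[
F(x)=\E_{\omega\sim\pi}f(x,\omega),\qquad x\in\reals^d,
\]
where $d$ is very large and only stochastic gradients are available. Stochastic gradient Langevin dynamics (SGLD) \citep{welling2011} is the iteration
\begin{equation}\label{eq:sgld}
X_{n+1}=X_n-\eta_{n+1}\nabla f(X_n,\omega_{n+1})+\delta_0\sqrt{\eta_{n+1}}\,\zeta_{n+1},
\end{equation}
in which the samples $\omega_n\sim\pi$ and the vectors $\zeta_n\sim\mathcal N(0,I_d)$ are all independent. The Gaussian term, whose size is set by the volatility $\delta_0$, pushes the iterates off saddle points. Its effect can be measured by the time needed to hit a second order stationary point (SOSP), where the gradient is small and the Hessian is almost positive semidefinite.

This hitting time was studied by \citet{zhang2017} and then, through a direct argument, by \citet{chen2020}. The latter authors showed that first order stationary points can be reached in a number of iterations that does not depend on $d$. For SOSP they introduced a bound $D_4$ on the sum of the positive eigenvalues of the Hessian, which is often far smaller than $d$. Nevertheless, their Theorem 4.3 requires $\delta_0=O(d^{-3/2})$, and its iteration count contains a factor $d^6$. The best bound we know of for general gradient noise is $\widetilde O(d\epsilon^{-4})$ \citep{jin2021,avdiukhin2024}. It comes from the analysis of perturbed stochastic gradient descent, which is \eqref{eq:sgld} with a constant step size.

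The direct analyses pay for the dimension at the same point. They replace $F$ by its Taylor expansion at the saddle point, so the iterates have to stay in a small ball. During a time $T$, however, the injected noise travels a distance of about $\delta_0\sqrt{dT}$. Hence $\delta_0^2$ must be $O(1/d)$. The step size must then be $O(1/d)$ too, or the gradient noise can overwhelm the injected noise in the unstable direction. Assuming that the Hessian has a small trace does not shorten this distance, and the few directions that carry curvature may turn as the iterate moves.

We show that the iterates need not be localized. Suppose that $\tr\nabla^2F\le D$ everywhere. Our results are as follows.
\begin{itemize}
\item \emph{A dimension-free hitting time} (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). With $\delta_0^2$ of order $\epsilon^2/D$, up to logarithms, SGLD hits an SOSP in $\widetilde O(D\epsilon^{-4})$ expected iterations. The gradient noise only needs a bounded variance, and the theorem allows any sufficiently small step sizes with a divergent sum.
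\item \emph{A matching lower bound} (Theorem~\ref{thm:lower}). No choice of the volatility and of step sizes below the inverse smoothness constant improves this rate by more than logarithmic factors. Moreover, once $\delta_0^2$ exceeds a constant multiple of $\epsilon^2/D$, the hitting time can be exponential in $d$.
\end{itemize}
Every smooth objective satisfies the trace condition with $D=O(d)$. Our bound therefore contains the rate $\widetilde O(d\epsilon^{-4})$, and improves it by the ratio of the ambient dimension to the effective one. Table~\ref{tab} gives a summary.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Gradient noise & Step sizes & Iterations\\
\midrule
\citet{chen2020} & fourth moment & $\eta_0n^{-\alpha}$ & $d^6D_4^{36}\epsilon^{-18}$ or more\\
\citet{jin2021} & sub-Gaussian & constant & $d\epsilon^{-4}\,\mathrm{polylog}(d/\epsilon)$\\
\citet{avdiukhin2024} & variance & constant & $d\epsilon^{-4}\,\mathrm{polylog}(d/\epsilon)$\\
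This paper, upper bound & variance & general & $D\epsilon^{-4}\log^8(D/\epsilon)$\\
This paper, lower bound & variance & general & $D\epsilon^{-4}/\log^2(D/\epsilon)$\\
\midrule
\citet{jin2021} & sub-Gaussian, Lipschitz & constant & $\epsilon^{-4}\,\mathrm{polylog}(d/\epsilon)$\\
This paper, upper bound & variance, Lipschitz in $L^2$ & general & $\epsilon^{-4}\log^8(D/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Bounds on the number of iterations of \eqref{eq:sgld} needed to reach an SOSP with curvature tolerance of order $\sqrt\epsilon$. Each bound is evaluated at the best schedule it allows. Other problem constants are held fixed.}
\label{tab}
\end{table}

\subsection{Preliminaries and Problem Setup}

The symbol $\|\cdot\|$ stands for the Euclidean norm of vectors and the operator norm of matrices and tensors. The notation $O(\cdot)$ hides absolute constants in all formal statements, and $\widetilde O(\cdot)$ also hides logarithms. Where possible we keep the names that \citet{chen2020} gave to the problem constants.

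The initial point $X_0$ is deterministic. The step sizes are deterministic and satisfy
\[
0<\eta_n\le\eta_0,\qquad \sum_{n\ge1}\eta_n=\infty .
\]
They need not be monotone. The usual example is $\eta_n=\eta_0n^{-\alpha}$ with $\alpha\in[0,1)$. We write $\eta_{j:k}=\sum_{i=j}^k\eta_i$, with empty sums equal to zero. The gradient noise is
\[
\xi(x,\omega)=\nabla f(x,\omega)-\nabla F(x),\qquad \xi_{n+1}=\xi(X_n,\omega_{n+1}).
\]
In the upper bounds, $\nabla f$ may be any jointly measurable unbiased estimator of $\nabla F$. Conditioning on $\mathcal F_n=\sigma(\omega_i,\zeta_i:i\le n)$ is indicated by $\E_n$ and $\Var_n$.

\begin{defn}[Approximate SOSP]
For tolerances $\epsilon,\lambda>0$, let
\[
\region=\{x:\ \|\nabla F(x)\|\le\epsilon,\ \lambda_{\min}(\nabla^2F(x))\ge-\lambda\},\qquad
\ts=\inf\{n\ge0:X_n\in\region\}.
\]
\end{defn}

\subsection{Organization}

Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:descent} states the assumptions and proves a dimension-free descent inequality. Section~\ref{sec:second} presents the main theorem, and Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:app} treats a robust regression problem, and Section~\ref{sec:con} lists what remains open. The longer proofs are in the appendices.

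\section{Related Works}\label{sec:rel}

\citet{zhang2017} bounded the hitting time of SGLD through a restricted Cheeger constant, with a polynomial dependence on $d$. \citet{chen2020} replaced this route by drift estimates modelled on the Langevin diffusion and allowed decreasing step sizes. We work in their setting and follow their use of $\eta_{1:n}$ as the clock. \citet{huang2021} studied a variant with variance reduction.

Perturbed gradient methods were analyzed by \citet{ge2015} and \citet{jin2017,jin2021}. The last of these papers is the closest to ours. It obtains $\widetilde O(d\epsilon^{-4})$ iterations for noise with a sub-Gaussian norm, and replaces $d$ by a power of $\log d$ when the stochastic gradients are Lipschitz. \citet{avdiukhin2024} showed that bounded variance suffices when the injected noise dominates the gradient noise, with an iteration count that is still linear in $d$. We borrow two ideas from \citet{jin2017,jin2021}. One is to couple two runs whose perturbations are mirror images along a direction of negative curvature. The other is to bound the distance covered by the gradient steps in terms of the decrease of $F$. In their proofs both runs stay near the saddle point. In ours the runs only stay near each other.

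For Lipschitz stochastic gradients, averaging or variance reduction gives a better exponent of $\epsilon$ \citep{fang2018,fang2019}, and a separate search for negative curvature lowers the power of $\log d$ \citep{zhangli2021}. These results concern other algorithms or outputs, and they retain a logarithmic dependence on $d$.

Dimension-free guarantees are known under other structural conditions. \citet{daneshmand2018} and \citet{vlaski2019} assume that the gradient noise itself has a component of a given size along the directions of negative curvature. We assume no lower bound on the gradient noise. \citet{sellke2023} treats Langevin dynamics for spherical spin glasses, where a positive fraction of the directions at a saddle point is unstable. \citet{muzellec2020} treat regularized problems in a reproducing kernel Hilbert space. The trace of the Hessian is also an established substitute for $d$ in zeroth order optimization; see \citet{yue2023} and the recent preprint \citet{trace2026}.

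One of our lower bounds forces the algorithm through a sequence of saddle points, an idea used by \citet{du2017} for gradient descent. Its noise hides information behind a Bernoulli variable with a small mean, as in \citet{arjevani2023}.

\section{Descent under a Trace Bound}\label{sec:descent}

\subsection{Warm Up: A Continuous Time Analysis}

Let $dX_t=-\nabla F(X_t)\,dt+\delta_0\,dW_t$, and let $G$ be a smooth function with $\tr\nabla^2G\le D$. By It\^o's formula, the drift of $G(X_t)$ is
\begin{equation}\label{eq:ito}
-\langle\nabla G,\nabla F\rangle+\tfrac12\delta_0^2\tr\nabla^2G
\le-\tfrac12\|\nabla G\|^2+\tfrac12\|\nabla G-\nabla F\|^2+\tfrac12D\delta_0^2 .
\end{equation}
Thus the noise costs at most $D\delta_0^2/2$ per unit of time, however far it moves the process. We will use this for $G=F$ and also for functions whose gradient is merely close to $\nabla F$.

\subsection{Discrete Time SGLD Analysis}

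\begin{aspt}\label{as:F}
The function $F$ is nonnegative and twice continuously differentiable. There are constants $C_2,C_3>0$ and $D\ge C_2$ such that, for all $x$ and $x'$,
\[
\|\nabla^2F(x)\|\le C_2,\qquad \|\nabla^2F(x)-\nabla^2F(x')\|\le C_3\|x-x'\|,\qquad \tr\nabla^2F(x)\le D .
\]
\end{aspt}

The trace bound is one-sided and allows cancellation between eigenvalues. It always holds with $D=dC_2$. Under the assumptions of \citet{chen2020} it holds with $D=\max\{D_4,C_2\}$. Unlike them, we do not require $F$ to be bounded above.

\begin{aspt}\label{as:noise}
There are constants $B_2,B_3,C_4\ge0$ such that, for all $x$ and $x'$,
\[
\E\,\xi(x,\omega)=0,\qquad \E\|\xi(x,\omega)\|^2\le B_2,\qquad
\E\|\xi(x,\omega)-\xi(x',\omega)\|^2\le B_3+C_4^2\|x-x'\|^2 .
\]
\end{aspt}

The third condition follows from the second with $B_3=4B_2$ and $C_4=0$, so the assumption amounts to bounded variance. We include it so that the same proof gives a better result for Lipschitz noise, where $B_3=0$. Under the two assumptions, induction shows that $\E\|X_n\|^2<\infty$. This justifies the expectations taken below.

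\begin{lem}\label{lem:descent}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold, let $\eta_0\le1/C_2$, and put $\nu=D\delta_0^2+C_2B_2\eta_0$. Suppose that $G$ is twice continuously differentiable, with $\|\nabla^2G\|\le C_2$, $\tr\nabla^2G\le D$ and $\|\nabla G-\nabla F\|\le\beta$ everywhere. Then
\[
\E_nG(X_{n+1})\le G(X_n)-\tfrac12\eta_{n+1}\|\nabla G(X_n)\|^2+\tfrac12\eta_{n+1}(\beta^2+\nu).
\]
\end{lem}

\begin{proof}
For a standard Brownian motion $W$ and any point $y$, It\^o's formula gives
\[
\E G(y+W_t)=G(y)+\frac12\int_0^t\E\tr\nabla^2G(y+W_s)\,ds\le G(y)+\frac{Dt}2 .
\]
Write $\eta=\eta_{n+1}$ and $g=\nabla F(X_n)$. Apply this bound with $t=\delta_0^2\eta$ and $y=X_n-\eta(g+\xi_{n+1})$, conditionally on $\mathcal F_n$ and $\omega_{n+1}$. The bound on $\|\nabla^2G\|$ then yields
\[
\E_nG(X_{n+1})\le G(X_n)-\eta\langle\nabla G(X_n),g\rangle+\tfrac12C_2\eta^2(\|g\|^2+B_2)+\tfrac12D\delta_0^2\eta .
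\]
Now use $C_2\eta\le1$ and $-2\langle\nabla G,g\rangle+\|g\|^2=\|\nabla G-g\|^2-\|\nabla G\|^2$.
\end{proof}

Take $G=F$ and sum up to a bounded stopping time $\tau$. Since $F\ge0$, we obtain
\begin{equation}\label{eq:first}
\E\sum_{n<\tau}\eta_{n+1}\|\nabla F(X_n)\|^2\le2F(X_0)+\nu\,\E\eta_{1:\tau}.
\end{equation}
This controls the time spent at points with a large gradient. It remains to control the time spent at points with negative curvature.

\section{Hitting Time Analysis to Second Order Stationary Points}\label{sec:second}

\subsection{Warm Up: Following the Curvature in Continuous Time}

This subsection is only motivation. For a radius $r>0$ and a vector $u$ in the compact set $\mathcal U=\{u:\|u\|=1\}\cup\{0\}$, define
\begin{equation}\label{eq:Fu}
F_u(x)=\frac{F(x+ru)+F(x-ru)}2,\qquad \Phi(x)=\min_{u\in\mathcal U}F_u(x),
\end{equation}
together with the second differences
\[
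Q_u=\frac2{r^2}(F_u-F),\qquad Q=\frac2{r^2}(\Phi-F)=\min_{u\in\mathcal U}Q_u .
\]
Note that $0\le\Phi\le F$. The quantity $Q_u$ approximates $u^T\nabla^2F\,u$, and $Q$ approximates the smallest eigenvalue of the Hessian when that eigenvalue is negative.

The trace bound passes to averages of translates of $F$, and $\nabla F_u-\nabla F=O(C_3r^2)$. By \eqref{eq:ito}, each $F_u(X_t)$ is a supermartingale up to a small drift. So is their minimum $\Phi(X_t)$. We count a decrease of either $F$ or $\Phi$ as progress. Both functions are nonnegative, so the total progress is limited.

Start at a saddle point whose most negative curvature is $-\gamma$, in the direction $v$, and suppose that little progress is made. Then $F$ and $\Phi$ have little drift. The same holds for $F_v$, which starts equal to $\Phi$ and never goes below it. Moreover, $Q$ and $Q_v$ are Lipschitz scalar functions, so their martingale parts do not feel the dimension. Along the whole path, therefore, the Hessian stays above about $-\gamma I$ and the curvature along $v$ stays near $-\gamma$. The rest of the Hessian may change a great deal. These two facts turn out to be enough to drive two coupled runs apart at rate $\gamma$. Their separation has to come from their gradients, which means that progress was made after all.

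\subsection{Escaping Saddle Points}

Fix $\epsilon>0$, $0<\lambda\le C_2$ and $\delta_0>0$. A larger value of $\lambda$ defines the same set $\region$ as $\lambda=C_2$. Put
\begin{equation}\label{eq:par}
\iota=\log\Big(e+\frac{\lambda^3}{C_3^2\delta_0^2}\Big),\quad
T=\frac\iota\lambda,\quad \theta=\frac{10^{-4}}T,\quad r=\frac\theta{C_3},\quad
\epsilon_0=\min\Big\{\frac\epsilon5,\ \theta r\Big\},
\end{equation}
and use this $r$ in \eqref{eq:Fu}. Thus $\theta r=10^{-8}\lambda^2/(C_3\iota^2)$. Our conditions on the hyperparameters are
\begin{equation}\label{eq:cond}
D\delta_0^2+C_2B_2\eta_0\le\epsilon_0^2,\qquad
\eta_0\le\min\Big\{\frac1{C_2},\ \frac{\delta_0^2}{100B_3},\ \frac\theta{C_4^2}\Big\},
\end{equation}
where a fraction with denominator zero is infinite. Since $\iota$ is logarithmic in $\delta_0$, the conditions hold for every small $\delta_0$ once $\eta_0$ is small enough. They imply $\eta_0\le1/C_2\le T$.

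We measure the progress at step $n$ by
\[
\Gamma_n(G)=G(X_n)-\E_nG(X_{n+1})+\theta^2r^2\eta_{n+1},\qquad \Gamma_n=\Gamma_n(F)+\Gamma_n(\Phi).
\]

\begin{lem}\label{lem:probe}
Let Assumptions~\ref{as:F} and~\ref{as:noise} and condition \eqref{eq:cond} hold, and let $u\in\mathcal U$.
\begin{enumerate}[a)]
\item The functions $Q_u$ and $Q$ are $C_3$-Lipschitz, and $|Q_u(x)-u^T\nabla^2F(x)u|\le\theta/3$ for all $x$.
\item We have $\Gamma_n(F)\ge\frac12\eta_{n+1}\|\nabla F(X_n)\|^2$, $\Gamma_n(F_u)\ge0$ and $\Gamma_n(\Phi)\ge0$.
\end{enumerate}
\end{lem}

For an index $o$, let $m(o)$ be the first $m>o$ with $\eta_{o+1:m}\ge T$. Then $\eta_{o+1:m(o)}\le2T$. The next lemma is the main step. It makes no assumption on the gradient at $X_o$.

\begin{lem}[Escaping saddle points]\label{lem:escape}
Let Assumptions~\ref{as:F} and~\ref{as:noise} and condition \eqref{eq:cond} hold. On the event $\lambda_{\min}(\nabla^2F(X_o))<-\lambda$,
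\[
\E_o\sum_{n=o}^{m(o)-1}\Gamma_n\ge\frac{\theta r^2}{100}.
\]
\end{lem}

Both lemmas are proved in Appendix~\ref{app:upper}.

\subsection{Hitting Time of SOSP}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:F} and~\ref{as:noise} and condition \eqref{eq:cond} hold. Put $M=F(X_0)/\epsilon_0^2+T$. Then the following statements hold in every dimension.
\begin{enumerate}[a)]
\item The hitting time satisfies
\[
\E\,\eta_{1:\ts}\le\frac M7,\qquad \Prob(\ts>N)\le\frac M{7\eta_{1:N}} .
\]
In particular, for $\eta_n=\eta_0n^{-\alpha}$ with $\alpha\in[0,1)$, we have $\Prob(\ts>N)\le\rho$ whenever $N\ge(M/(7\rho\eta_0))^{1/(1-\alpha)}$.
\item Suppose that $\eta_{1:N}\ge M$. Draw $n\in\{0,\dots,N-1\}$ with probability $\eta_{n+1}/\eta_{1:N}$, independently of the run. Then $X_n\in\region$ with probability at least $3/4$.
\item If in addition $F\le C_0$ everywhere, and $M_0=C_0/\epsilon_0^2+T$, then
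\[
\Prob(\ts>N)\le7^{-\lfloor\eta_{1:N}/(2M_0)\rfloor}.
\]
\end{enumerate}
\end{thm}

For the customary curvature tolerance, the theorem gives the following iteration counts.

\begin{cor}\label{cor:rate}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold. Let $\lambda=\sqrt{C_3\epsilon}\le C_2$, $\Delta\ge\max\{F(X_0),\epsilon^2/\lambda\}$ and $\chi=\log(eD/\lambda)$. Set $\delta_0^2=c\,\epsilon^2/(D\chi^4)$ for a small absolute constant $c$, and use the largest constant step size allowed by \eqref{eq:cond}. Then
\begin{equation}\label{eq:rate}
\E\ts=O\left(\frac{\Delta\chi^4}{\epsilon^2}\Big[C_2+\frac{(C_2B_2+DB_3)\chi^4}{\epsilon^2}+\frac{C_4^2\chi}{\lambda}\Big]\right).
\end{equation}
Under bounded variance alone, with $B_3=4B_2$ and $C_4=0$, this reads
\begin{equation}\label{eq:rate2}
\E\ts=O\left(\frac{\Delta C_2}{\epsilon^2}\,\chi^4+\frac{\Delta DB_2}{\epsilon^4}\,\chi^8\right).
\end{equation}
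\end{cor}

For comparison, Theorem 4.3 of \citet{chen2020} takes $\delta_0=O(d^{-3/2}(\lambda/D_4)^9)$ and $\eta_0\le\delta_0^2/B_2$. With a constant step size, its iteration count is at least of order
\[
\frac{C_0}{\rho\,\eta_0\delta_0^2}\ \gtrsim\ \frac{C_0B_2}{\rho}\,d^6\Big(\frac{D_4}\lambda\Big)^{36}.
\]
Its hypotheses on $F$ and on the noise imply ours. They include $F\le C_0$, so part c) also reduces the factor $1/\rho$ to $\log(1/\rho)$. For exact or Lipschitz gradients we have $B_3=0$. In that case \eqref{eq:rate} depends on $D$ only through $\chi$, which replaces the factors of $\log d$ in \citet{jin2021}. The proofs of the theorem and the corollary are in Appendix~\ref{app:main}.

\section{Lower Bounds for the Hitting Time}\label{sec:lower}

Two conditions in \eqref{eq:cond} produce the factor $D$ in \eqref{eq:rate2}: the volatility is limited by the trace, and the step size is limited by the volatility. The next theorem shows that no other tuning avoids this factor. Given $C_2,C_3,D,B_2$ and $\Delta$, call a pair $(f,X_0)$ \emph{admissible} if $F(X_0)\le\Delta$ and Assumptions~\ref{as:F} and~\ref{as:noise} hold with $B_3=4B_2$ and $C_4=0$.

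\begin{thm}\label{thm:lower}
There are absolute constants $c,K>0$ with the following property. Let $\lambda=\sqrt{C_3\epsilon}\le cC_2$ and $D\ge C_2$. Put
\[
N_*=\frac{\Delta C_2}{\epsilon^2}+\frac{\Delta DB_2}{\epsilon^4},\qquad \ell=\log\Big(N_*+\frac D\lambda\Big),
\]
and suppose that $\ell\le c\min\{D/\lambda,\ \Delta\lambda/\epsilon^2\}$. Fix any dimension $d\ge3D/\lambda$, any $\delta_0\ge0$ and any step sizes $\eta_n\in(0,1/C_2]$.
\begin{enumerate}[a)]
\item If $D\delta_0^2\ge32K^2\epsilon^2$, then there is an admissible pair with exact gradients such that
\[
\Prob\big(\ts>\tfrac14e^{d/32}\big)\ge\tfrac12 .
\]
\item For every value of $\delta_0$, there is an admissible pair such that
\[
\Prob\big(\ts>cN_*/\ell^2\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{thm}

The conditions on $\lambda$ and $\ell$ hold for all small $\epsilon$ when the other constants are fixed. By part a), the volatility in Corollary~\ref{cor:rate} is, up to logarithms, the largest one that permits a dimension-free bound. By part b), the worst-case hitting time of optimally tuned SGLD in high dimension is $N_*$ up to logarithms. This holds even if the tuning may depend on $d$. The proof is in Appendix~\ref{app:lower}.

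\section{An Application in Online Estimation}\label{sec:app}

We give an example in which the stochastic gradients are discontinuous and all our constants are absolute. A sample is $\omega=(a,b)$, where $a\in\reals^{d_0}$ satisfies $\|a\|\le1$ and $b=g(a)+\varepsilon$. Here $g$ is any measurable function, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $a$. We fit a network with $k$ hidden units under the truncated absolute loss:
\begin{equation}\label{eq:net}
\mathsf N(x,a)=\frac1k\sum_{j=1}^k\varphi(a^Tx_j),\qquad f(x,\omega)=\min\{|\mathsf N(x,a)-b|,\ 1\}.
\end{equation}
The parameter $x=(x_1,\dots,x_k)$ has dimension $d=kd_0$. The activation $\varphi$ is smooth, and its first three derivatives are bounded by $1$ in absolute value. The case $k=1$, $\varphi(t)=t$ is robust linear regression.

\begin{prop}\label{prop:net}
Problem \eqref{eq:net} satisfies $F\le1$, and Assumptions~\ref{as:F} and~\ref{as:noise} hold with
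\[
C_2=D=2,\qquad C_3=6,\qquad B_2=1,\qquad B_3=4,\qquad C_4=0 .
\]
\end{prop}

For $\epsilon\le1/2$ and $\lambda=\sqrt{6\epsilon}$, Corollary~\ref{cor:rate} gives $\E\ts=O(\epsilon^{-4}\log^8(1/\epsilon))$, for every width and every input dimension. Since $\nabla f$ is discontinuous, the bound of \citet{jin2021} that applies here is $\widetilde O(kd_0\epsilon^{-4})$.

\section{Conclusion and Discussions}\label{sec:con}

Under bounded variance, the hitting time of SGLD to an SOSP is governed by the trace of the Hessian, and we have determined its worst-case order in high dimension up to logarithms. Several questions remain. We have not optimized the numerical constants or the powers of the logarithms. The lower bound concerns SGLD with $\lambda=\sqrt{C_3\epsilon}$, and its noise is constrained only in variance. It does not rule out better rates for other algorithms or under higher moment bounds. Finally, our trace condition is global. A version that requires it only on a sublevel set would be useful for problems such as matrix factorization.

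\appendix

\section{Technical Proofs of the SOSP Hitting Analysis}\label{app:upper}

\subsection{Taylor expansions and preliminary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Because the Hessian is Lipschitz,
\begin{align*}
\big|F(x\pm ru)-F(x)\mp r\langle\nabla F(x),u\rangle-\tfrac12r^2u^T\nabla^2F(x)u\big|&\le C_3r^3/6,\\
\|\nabla F(x\pm ru)-\nabla F(x)\mp r\nabla^2F(x)u\|&\le C_3r^2/2 .
\end{align*}
Adding the two signs gives $|Q_u-u^T\nabla^2F\,u|\le C_3r/3=\theta/3$ and $\|\nabla Q_u\|\le C_3$. A minimum of $C_3$-Lipschitz functions is $C_3$-Lipschitz. This proves a).

The Hessian of $F_u$ is an average of two Hessians of $F$, and $\|\nabla F_u-\nabla F\|\le C_3r^2/2=\theta r/2$. So Lemma~\ref{lem:descent} applies to $F_u$ with $\beta=\theta r/2$. Since $\nu\le\theta^2r^2$, it gives $\Gamma_n(F_u)\ge\frac12\eta_{n+1}\|\nabla F_u(X_n)\|^2$. The case $u=0$ is the claim for $F$. Finally, given $X_n$, choose $u$ with $F_u(X_n)=\Phi(X_n)$. As $\Phi\le F_u$ everywhere, $\Gamma_n(\Phi)\ge\Gamma_n(F_u)\ge0$.
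\end{proof}

We use the Gaussian Poincar\'e inequality in the following form: if $h$ is $L$-Lipschitz and $\zeta\sim\mathcal N(0,I_d)$, then $\Var h(\zeta)\le L^2$ \citep[Theorem 3.20]{boucheron2013}.

\begin{lem}\label{lem:var}
If $q:\reals^d\to\reals$ is $C_3$-Lipschitz, then $\Var_nq(X_{n+1})\le C_3^2\eta_{n+1}(\delta_0^2+\eta_0B_2)$.
\end{lem}

\begin{proof}
Write $\eta=\eta_{n+1}$ and $y=X_n-\eta\nabla F(X_n)$. Given $\mathcal F_n$ and $\omega_{n+1}$, the variance of $q(X_{n+1})$ is at most $C_3^2\delta_0^2\eta$. Its conditional mean is $\bar q(y-\eta\xi_{n+1})$, where $\bar q(x)=\E q(x+\delta_0\sqrt\eta\,\zeta)$ is $C_3$-Lipschitz. The variance of this mean is at most $\E_n|\bar q(y-\eta\xi_{n+1})-\bar q(y)|^2\le C_3^2\eta^2B_2$. The law of total variance finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}

We condition on $\mathcal F_o$ throughout, drop it from the notation, and write $m=m(o)$. Suppose, for a contradiction, that
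\begin{equation}\label{eq:contra}
\E\sum_{n=o}^{m-1}\Gamma_n<\frac{\theta r^2}{100}.
\end{equation}
Let $\gamma=-Q(X_o)$, and choose $v\in\mathcal U$ with $Q_v(X_o)=-\gamma$. Lemma~\ref{lem:probe} a) gives $\gamma>\lambda-\theta/3>0$. Since $Q_0=0$, the vector $v$ has unit length.

From $D\ge C_2\ge1/T$ and \eqref{eq:cond} we get $\delta_0^2+\eta_0B_2\le\theta^2r^2/C_2\le T\theta^2r^2$. Recalling that $T\theta=10^{-4}$, we find
\begin{equation}\label{eq:small}
b:=\sqrt{2T(\delta_0^2+\eta_0B_2)}\le2\cdot10^{-4}\,r .
\end{equation}
Below, unlabelled sums run over $o\le n<m$, and maxima run over $o\le n\le m$.

\paragraph{Step 1: the two curvatures stay almost constant.}
We have $F_v(X_o)=\Phi(X_o)$ and $F_v(X_m)\ge\Phi(X_m)$. Telescoping therefore gives
\begin{equation}\label{eq:compare}
\E\sum\Gamma_n(F_v)\le\E\sum\Gamma_n(\Phi).
\end{equation}
Let $(G,q)$ be either $(\Phi,Q)$ or $(F_v,Q_v)$. By Lemma~\ref{lem:probe} b),
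\[
|\E_nq(X_{n+1})-q(X_n)|=\frac2{r^2}|\Gamma_n(F)-\Gamma_n(G)|\le\frac2{r^2}\big(\Gamma_n(F)+\Gamma_n(G)\big).
\]
By \eqref{eq:contra} and \eqref{eq:compare}, the sum of these drifts has expectation at most $\theta/50$. By Lemma~\ref{lem:var}, the martingale part of $q(X_n)-q(X_o)$ has second moment at most $C_3^2b^2$ at time $m$. Doob's $L^2$ inequality and \eqref{eq:small} now give
\begin{equation}\label{eq:curv}
\E\max|q(X_n)+\gamma|\le\frac\theta{50}+2C_3b\le0.021\,\theta .
\end{equation}

\paragraph{Step 2: two coupled runs stay close.}
Let $X'$ be a second run of \eqref{eq:sgld} from $X'_o=X_o$. It uses the same samples $\omega_n$ and the reflected vectors $\zeta'_n=\zeta_n-2\langle\zeta_n,v\rangle v$. Thus $X'$ has the same law as $X$. Put
\[
w_n=X_n-X'_n,\qquad \hat\xi_{n+1}=\xi(X_n,\omega_{n+1})-\xi(X'_n,\omega_{n+1}).
\]
Then $w_o=0$, $\E_n\hat\xi_{n+1}=0$, and
\begin{equation}\label{eq:w}
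w_{n+1}=w_n-\eta_{n+1}\big(\nabla F(X_n)-\nabla F(X'_n)\big)-\eta_{n+1}\hat\xi_{n+1}+2\delta_0\sqrt{\eta_{n+1}}\langle\zeta_{n+1},v\rangle v .
\end{equation}
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:probe} b) and \eqref{eq:contra},
\[
\E\sum\eta_{n+1}\|\nabla F(X_n)\|\le\Big(2T\cdot\frac{2\theta r^2}{100}\Big)^{1/2}=0.002\,r .
\]
The same bound holds for $X'$. The last two terms of \eqref{eq:w} sum to a martingale whose second moment at time $m$ is at most $4b^2$. By Doob's inequality,
\begin{equation}\label{eq:close}
\E\max\|w_n\|\le0.004\,r+4b\le0.005\,r .
\end{equation}
Define the stopping time
\[
\tau=\inf\{n\ge o:\ |Q(X_n)+\gamma|>2\theta\ \text{ or }\ |Q_v(X_n)+\gamma|>2\theta\ \text{ or }\ \|w_n\|>r\}.
\]
Markov's inequality, applied to \eqref{eq:curv} and \eqref{eq:close}, shows that
\begin{equation}\label{eq:tau}
\Prob(\tau\le m)\le0.03 .
\end{equation}

\paragraph{Step 3: the difference follows a scalar process.}
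We have $\nabla F(X_n)-\nabla F(X'_n)=H_nw_n$, where $H_n=\int_0^1\nabla^2F(X_n-tw_n)\,dt$. Let $n<\tau$. Then $\|H_n-\nabla^2F(X_n)\|\le\theta/2$, so $|u^TH_nu-Q_u(X_n)|\le\theta$ for every unit vector $u$. With $\mu=\gamma+3\theta\ge\lambda$, it follows that
\[
H_n+\mu I\succeq0,\qquad v^T(H_n+\mu I)v\le6\theta .
\]
Set $A_n=\eta_{n+1}(H_n+\mu I)/(1+\eta_{n+1}\mu)$. Then $I-A_n=(I-\eta_{n+1}H_n)/(1+\eta_{n+1}\mu)$, which is positive semidefinite because $\eta_{n+1}\le1/C_2$. Hence, for $n<\tau$,
\begin{equation}\label{eq:A}
0\preceq A_n\preceq I,\qquad v^TA_nv\le6\theta\eta_{n+1}.
\end{equation}
Introduce
\[
\Pi_n=\prod_{k=o+1}^n(1+\eta_k\mu),\qquad
s_n=2\delta_0\sum_{k=o+1}^n\frac{\sqrt{\eta_k}\langle\zeta_k,v\rangle}{\Pi_k},\qquad
z_n=\frac{w_n}{\Pi_n},\qquad R_n=z_n-s_nv .
\]
The numbers $\Pi_n$ are deterministic. So $s_m$ is a centered Gaussian variable with variance
\[
\sigma^2=4\delta_0^2\sum_{k=o+1}^m\frac{\eta_k}{\Pi_k^2},
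\]
and $\E s_n^2\le\sigma^2$ for $n\le m$. Dividing \eqref{eq:w} by $\Pi_{n+1}$ gives
\[
R_{n+1}=R_n-A_nz_n-\eta_{n+1}\hat\xi_{n+1}/\Pi_{n+1},\qquad R_o=0 .
\]
For $n<\tau$, \eqref{eq:A} implies $A_n^2\preceq A_n$, and so
\begin{align*}
\|R_n-A_nz_n\|^2&\le\|R_n\|^2-2R_n^TA_nz_n+z_n^TA_nz_n\\
&=\|R_n\|^2+s_n^2\,v^TA_nv-R_n^TA_nR_n\ \le\ \|R_n\|^2+6\theta\eta_{n+1}s_n^2 .
\end{align*}
By Assumption~\ref{as:noise} and \eqref{eq:cond},
\[
\frac{\eta_{n+1}^2\E_n\|\hat\xi_{n+1}\|^2}{\Pi_{n+1}^2}\le\frac{\delta_0^2\eta_{n+1}}{100\,\Pi_{n+1}^2}+2\theta\eta_{n+1}\big(\|R_n\|^2+s_n^2\big).
\]
The cross term has conditional mean zero. Hence $y_n=\E[\|R_n\|^2\unit_{\tau\ge n}]$ satisfies
\[
y_{n+1}\le(1+2\theta\eta_{n+1})y_n+8\theta\eta_{n+1}\sigma^2+\frac{\delta_0^2\eta_{n+1}}{100\,\Pi_{n+1}^2}.
\]
Iterating from $y_o=0$ and using $\eta_{o+1:m}\le2T$, we obtain
\[
y_m\le e^{4\theta T}\Big(16\theta T+\frac1{400}\Big)\sigma^2\le\frac{\sigma^2}{200}.
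\]
Therefore
\begin{equation}\label{eq:resid}
\Prob(\tau>m,\ \|R_m\|>\sigma/4)\le0.08 .
\end{equation}

\paragraph{Step 4: the contradiction.}
We have $\Prob(|s_m|<\sigma/2)\le(2\pi)^{-1/2}<0.4$. Together with \eqref{eq:tau} and \eqref{eq:resid}, this shows that the event
\[
\{\tau>m,\ \|R_m\|\le\sigma/4,\ |s_m|\ge\sigma/2\}
\]
has positive probability. On it, $r\ge\|w_m\|\ge\Pi_m\sigma/4$. Thus the deterministic number $\Pi_m\sigma$ is at most $4r$.

To bound the same number from below, let $P_k=\prod_{j=k+1}^m(1+\eta_j\lambda)^2$. Since $\eta_k\lambda\le1$, we have $P_{k-1}-P_k\le3\lambda\eta_kP_k$. Also $P_o\ge e^{\lambda T}=e^\iota$, because $(1+x)^2\ge e^x$ on $[0,1]$. Using $\mu\ge\lambda$ and the definition of $\iota$, we get
\[
\Pi_m^2\sigma^2\ge4\delta_0^2\sum_{k=o+1}^m\eta_kP_k\ge\frac{4\delta_0^2(e^\iota-1)}{3\lambda}\ge\frac{\lambda^2}{C_3^2}\ge10^8r^2 .
\]
This contradicts $\Pi_m\sigma\le4r$, so \eqref{eq:contra} is false. \qed

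\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau$ be any bounded stopping time, and put $t=\E\eta_{1:\tau}$. We first show that
\begin{equation}\label{eq:occ}
\E\sum_{n<\tau}\eta_{n+1}\unit_{X_n\notin\region}\le\frac{M+t}8 .
\end{equation}
By \eqref{eq:first} and $\nu\le\epsilon_0^2\le\epsilon^2/25$,
\begin{equation}\label{eq:occ1}
\E\sum_{n<\tau}\eta_{n+1}\unit_{\|\nabla F(X_n)\|>\epsilon}\le0.08\,\frac{F(X_0)}{\epsilon_0^2}+0.04\,t .
\end{equation}
Next let $\mathcal S=\{x:\lambda_{\min}(\nabla^2F(x))<-\lambda\}$. The event $\{o<\tau,\ X_o\in\mathcal S\}$ belongs to $\mathcal F_o$, and every $\Gamma_n$ is nonnegative. So Lemma~\ref{lem:escape} gives
\[
\frac{\theta r^2}{100}\,\E\sum_{o<\tau}\eta_{o+1}\unit_{X_o\in\mathcal S}
\le\E\sum_{o<\tau}\eta_{o+1}\sum_{n=o}^{m(o)-1}\Gamma_n
\le2T\,\E\sum_{n<m(\tau)}\Gamma_n .
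\]
For the last inequality, note that $m(\cdot)$ is nondecreasing, and fix $n$. The indices $o\le n$ with $m(o)>n$ are those with $\eta_{o+1:n}<T$, so their weights $\eta_{o+1}$ add up to at most $T+\eta_{n+1}\le2T$.

The index $m(\tau)$ is a bounded stopping time, and $\eta_{1:m(\tau)}\le\eta_{1:\tau}+2T$. Telescoping and using $0\le\Phi\le F$, we get
\[
\E\sum_{n<m(\tau)}\Gamma_n\le2F(X_0)+2\theta^2r^2(t+2T).
\]
Since $\theta r^2/100=100\,T\theta^2r^2$ and $\epsilon_0\le\theta r$, we conclude that
\begin{equation}\label{eq:occ2}
\E\sum_{o<\tau}\eta_{o+1}\unit_{X_o\in\mathcal S}\le0.04\Big(\frac{F(X_0)}{\epsilon_0^2}+t+2T\Big).
\end{equation}
Adding \eqref{eq:occ1} and \eqref{eq:occ2} proves \eqref{eq:occ}.

For a), take $\tau=\ts\wedge N$. The left side of \eqref{eq:occ} then equals $t$, so $t\le M/7$. Monotone convergence gives the bound on the expectation, and Markov's inequality gives the tail bound. For the polynomial schedule, use $\eta_{1:N}\ge\eta_0N^{1-\alpha}$.

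For b), take $\tau=N$ in \eqref{eq:occ} and divide by $t=\eta_{1:N}\ge M$.

For c), let $n_0=0$, and let $n_{j+1}$ be the first index with $\eta_{n_j+1:n_{j+1}}\ge M_0$. This sum is at most $2M_0$. Given $\mathcal F_{n_j}$, the later iterates form a run of \eqref{eq:sgld} that satisfies \eqref{eq:cond} and has initial value at most $C_0$. By a), this run avoids $\region$ through time $n_{j+1}$ with probability at most $1/7$. Hence $\Prob(\ts>n_j)\le7^{-j}$. Finally, $n_j\le N$ for $j=\lfloor\eta_{1:N}/(2M_0)\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $\epsilon_0=10^{-8}\epsilon/\iota^2$ and $\chi\ge1$. For $c\le1/2$,
\[
\iota=\log\Big(e+\frac{D\chi^4}{c\lambda}\Big)\le\big(5+\log(1/c)\big)\chi .
\]
Thus $D\delta_0^2/\epsilon_0^2\le10^{16}c\,(5+\log(1/c))^4$, and we fix $c$ so that this is at most $1/2$. Condition \eqref{eq:cond} then allows the step size
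\[
\min\Big\{\frac1{C_2},\ \frac{\epsilon_0^2}{2C_2B_2},\ \frac{\delta_0^2}{100B_3},\ \frac\theta{C_4^2}\Big\}.
\]
Since $1/\lambda\le\Delta/\epsilon^2$, we have $M=O(\Delta\chi^4/\epsilon^2)$. Theorem~\ref{thm:main} a) gives $\E\ts\le M/(7\eta_0)$, which is \eqref{eq:rate}. The bound \eqref{eq:rate2} follows because $C_2\le D$.
\end{proof}

\section{Technical Proofs of the Lower Bounds}\label{app:lower}

\subsection{Normalization}

Both constructions below have a Hessian whose norm and Lipschitz constant are bounded by absolute constants, whatever the values of their parameters. Let $K\ge3$ be a common bound. The constant $c$ is chosen last, and is small in terms of all the other absolute constants.

Put $b=K\lambda/C_3$. Replace $f(x,\omega)$ by $f(bx,\omega)/(\lambda b^2)$ and $X_n$ by $X_n/b$. The result is again a run of \eqref{eq:sgld}, with step sizes $\lambda\eta_n$ and squared volatility $\delta_0^2/(\lambda b^2)$. The other parameters change as follows:
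\[
(\epsilon,\lambda,C_2,C_3,D,B_2,\Delta)\ \longmapsto\
\Big(\frac1K,\ 1,\ \frac{C_2}\lambda,\ K,\ \frac D\lambda,\ \frac{B_2}{\lambda^2b^2},\ \frac\Delta{\lambda b^2}\Big).
\]
The hitting time and the quantities $N_*$, $C_2/\lambda$, $D/\lambda$, $\Delta\lambda/\epsilon^2$, $D\delta_0^2/\epsilon^2$ and $C_2\eta_n$ are unchanged. We may therefore assume that $\lambda=1$, $C_3=K$ and $\epsilon=1/K$. The hypotheses become
\begin{equation}\label{eq:norm}
D\ge C_2\ge1/c,\qquad \eta_n\le1/C_2\le c,\qquad 1\le\ell\le c\min\{D,K^2\Delta\},
\end{equation}
with $N_*=K^2\Delta(C_2+K^2DB_2)$ and $e^\ell=N_*+D$.

Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Then $0\le\psi'\le1$ and $0\le\psi(t)\le\max\{t,0\}$.

\subsection{Large volatility}

Suppose that $D\delta_0^2\ge32$. Let $R=2d/D\ge6$, and take
\[
f(x,\omega)=F(x)=\psi(\|x\|-R),\qquad \|X_0\|=R+2 .
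\]
This function vanishes on the ball of radius $R$. Outside the unit ball, the first three derivatives of $\|x\|$ have operator norms bounded by absolute constants, which justifies the bound $K$. Moreover, $\tr\nabla^2F\le K+(d-1)/R\le D$ and $F(X_0)\le2\le\Delta$. The pair is therefore admissible. Since $\|\nabla F(x)\|=1>\epsilon$ when $\|x\|\ge R+1$, it suffices to keep the iterates outside the ball of radius $R+1$.

Let $\kappa=d/(16R^2)=D/(32R)$ and $V(x)=e^{-\kappa\|x\|^2}$. Consider one step of size $\eta$ from $X_n=x$. Put
\[
x'=x-\eta\nabla F(x),\qquad t=2\kappa\delta_0^2\eta,\qquad q=\frac t{1+t}\ge\frac{\min\{t,1\}}2 .
\]
A Gaussian integral and the inequality $\log(1+t)\ge q$ give
\begin{equation}\label{eq:gauss}
\E_nV(X_{n+1})=(1+t)^{-d/2}e^{-\kappa\|x'\|^2/(1+t)}\le\exp\Big(-(1-q)\kappa\|x'\|^2-\frac{qd}2\Big).
\end{equation}
Note that $\|x\|-\eta\le\|x'\|\le\|x\|$.

If $\|x\|\le2R$, then $\kappa\|x\|^2-D\eta/8\le\kappa\|x'\|^2\le d/4$. The right side of \eqref{eq:gauss} is then at most $V(x)\exp(D\eta/8-qd/4)$. This is at most $V(x)$, because $td=D^2\delta_0^2\eta/32\ge D\eta$ and $d\ge D\eta$.

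If $\|x\|>2R$, then $\kappa\|x'\|^2\ge\kappa(2R-1)^2\ge d/8$. The right side of \eqref{eq:gauss} is then at most $e^{-d/8}$.

Hence $V(X_n)+(N-n)e^{-d/8}$, for $0\le n\le N$, is a nonnegative supermartingale. Using the maximal inequality, $2\kappa R=D/16$ and $\kappa(R+1)^2\le3d/32$, we obtain
\[
\Prob\Big(\min_{n\le N}\|X_n\|\le R+1\Big)\le e^{\kappa(R+1)^2}\big(e^{-\kappa(R+2)^2}+Ne^{-d/8}\big)\le e^{-D/16}+Ne^{-d/32}.
\]
For $N=\lfloor e^{d/32}/4\rfloor$ this is at most $1/2$, which proves Theorem~\ref{thm:lower} a). By \eqref{eq:norm} and $d\ge3D$, we have $e^{d/32}/4\ge e^\ell\ge N_*$. So part b) also holds when $D\delta_0^2\ge32$.

\subsection{Small volatility}

Now suppose that $D\delta_0^2<32$. The objective will depend only on two coordinates $(s,y)$, and we start at the origin. Its graph is a sloping channel with a row of obstacles on the axis $y=0$. Except at rare steps, the gradient noise holds the iterate near this axis.

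\paragraph{The objective.}
Fix a smooth function $h_0\ge0$, supported in an interval $[0,P_0]$, with three properties:
\begin{itemize}
\item $-\frac12\le h_0'\le2$ everywhere;
\item $h_0\ge8$ wherever $h_0'>\frac12$;
\item $h_0'=2$ on an interval of length $3$.
\end{itemize}
For instance, let $h_0$ rise gently to height $8$, then rise steeply, and then fall gently to zero. Let $\bar h=\max h_0$ and $A=11+4\log(2\bar h)$. The numbers $P_0$, $\bar h$ and $A$ are absolute. Put
\[
P=A\ell+P_0,\qquad J=\Big\lfloor\frac\Delta{2P}\Big\rfloor,\qquad h(s)=\sum_{j=0}^{J-1}h_0(s-jP-A\ell).
\]
By \eqref{eq:norm}, $P\le\Delta/8$, and so $(J-1)P\ge\Delta/4$. Each cell $[jP,(j+1)P]$ consists of a flat part of length $A\ell$, where $h=0$, followed by one obstacle. Define
\[
F(s,y)=\psi(JP+1-s)+\tfrac12y^2+h(s)\cos y+\bar h .
\]
Then $F\ge0$ and $F(0,0)\le\Delta/2+1+\bar h\le\Delta$. The second and third derivatives are bounded by absolute constants, and $\tr\nabla^2F\le2K\le D$.

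No point with $s\le JP$ lies in $\region$. Indeed, at such a point $\partial_sF=-1+h'(s)\cos y$. If $\|\nabla F\|\le\epsilon<\frac12$, then $h'(s)\cos y>\frac12$. This forces $h'(s)>\frac12$ and $\cos y>\frac14$. Hence $h(s)\ge8$, and $\partial_y^2F=1-h(s)\cos y<-1$.

\paragraph{The noise.}
Let $a=48\sqrt{\ell/D}$, which is at most $\frac12$ by \eqref{eq:norm}. Let $\varrho$ be a function with $\varrho'(y)=\max\{-a,\min\{y,a\}\}$. Define
\[
f(s,y,\omega)=F(s,y)+\Big(1-\frac\omega p\Big)\bar h\,\varrho(y),\qquad
\omega\sim\mathrm{Bernoulli}(p),\qquad p=\frac{\bar h^2a^2}{\bar h^2a^2+B_2}.
\]
The gradient noise has mean zero and variance at most $\bar h^2a^2(1-p)/p=B_2$. So the pair is admissible. Also $1/p\le1+DB_2\le e^\ell$. We call a step \emph{quiet} if its sample is $\omega=0$.

\paragraph{Removing the Gaussian term.}
In the two relevant coordinates, let $Z_0=0$ and
\[
Z_{n+1}=(1-\eta_{n+1})Z_n+\delta_0\sqrt{\eta_{n+1}}\,\zeta_{n+1}.
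\]
By induction, each coordinate of $Z_n=(Z_n^s,Z_n^y)$ is a centered Gaussian variable with variance at most $\delta_0^2<32/D$. Let $N=\lfloor cN_*/\ell^2\rfloor\le e^\ell$, and let $\mathcal G$ be the event that $|Z_n^s|,|Z_n^y|\le a/3$ for all $n\le N$. Then
\[
\Prob(\mathcal G^c)\le4Ne^{-a^2D/576}\le4e^{-3\ell}\le\tfrac14 .
\]
From now on we work on $\mathcal G$ and at times up to $N$. The variables $\tilde s_n=s_n-Z_n^s$ and $\tilde y_n=y_n-Z_n^y$ satisfy
\begin{align}
\tilde s_{n+1}&=\tilde s_n+\eta_{n+1}\big(Z_n^s-\partial_sF(s_n,y_n)\big),\label{eq:s}\\
\tilde y_{n+1}&=\tilde y_n+\eta_{n+1}\big(Z_n^y-\partial_yf(s_n,y_n,\omega_{n+1})\big),\label{eq:y}
\end{align}
where $\partial_yf=y-h(s)\sin y+(1-\omega/p)\bar h\varrho'(y)$. We have $|\partial_sF|\le3$ and $|\partial_yf-y|\le2\bar h/p$. The second bound gives $|\tilde y_{n+1}|\le(1-\eta_{n+1})|\tilde y_n|+2\eta_{n+1}\bar h/p$. Therefore
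\begin{equation}\label{eq:crude}
|\tilde s_{n+1}-\tilde s_n|\le4\eta_{n+1}\le1,\qquad |\tilde y_n|\le2\bar he^\ell .
\end{equation}

Let $u_n=\max\{|\tilde y_n|-a/3,\,0\}$. Consider a quiet step at which $h(s_n)=0$ or $|y_n|\le a$. In both cases $\partial_yf=\beta y_n$ for some $\beta\in[1,1+\bar h]$, and \eqref{eq:y} reads
\[
\tilde y_{n+1}=(1-\eta_{n+1}\beta)\tilde y_n-\eta_{n+1}(\beta-1)Z_n^y .
\]
Since $\eta_{n+1}\beta\le1$, such a step satisfies
\begin{equation}\label{eq:contract}
u_{n+1}\le(1-\eta_{n+1})u_n .
\end{equation}
The inequality $u_n\le a/3$ implies $|y_n|\le a$. Once it holds, it therefore persists for as long as the steps are quiet.

\begin{lem}\label{lem:cross}
On $\mathcal G$, and for $0\le j<J$, no sequence of consecutive quiet steps before time $N$ takes $\tilde s$ from a value at most $jP$ to a value at least $(j+1)P$.
\end{lem}

\begin{proof}
Suppose that such a sequence exists. Let $n_2$ be the first time in it with $\tilde s\ge jP+A\ell-1$. Let $n_1$ be the last time before $n_2$ with $\tilde s\le jP+1$. For $n_1<n<n_2$, the point $s_n$ lies in the flat part of the cell. By \eqref{eq:crude}, $\tilde s_{n_1+1}\le jP+2$, and so $\eta_{n_1+2:n_2}\ge(A\ell-3)/4$. Now \eqref{eq:crude}, \eqref{eq:contract} and the choice of $A$ give
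\[
u_{n_2}\le2\bar he^{\ell-(A\ell-3)/4}\le e^{-\ell}\le a/3,
\]
where the last inequality uses $D\le e^\ell$. Hence $|y_n|\le a\le\frac12$ for the rest of the sequence.

Let $[s_*,s_*+3]$ be an interval in this cell on which $h'=2$. We have $\tilde s_{n_2}\le jP+A\ell\le s_*$. Consider a time $n\ge n_2$ in the sequence. If $\tilde s_n<s_*+1$, then $\tilde s_{n+1}\le s_*+2$. If $\tilde s_n\in[s_*+1,s_*+2]$, then $h'(s_n)=2$, and \eqref{eq:s} gives
\[
\tilde s_{n+1}-\tilde s_n\le\eta_{n+1}\big(\tfrac16+1-2\cos\tfrac12\big)<0 .
\]
So $\tilde s$ never exceeds $s_*+2<(j+1)P$ during the sequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} b) for $D\delta_0^2<32$]
On $\mathcal G\cap\{\ts\le N\}$, the variable $\tilde s$ reaches $(J-1)P\ge\Delta/4$ by time $N$.

Suppose first that $K^2DB_2\le C_2$. Then \eqref{eq:crude} gives $\tilde s_n\le4N/C_2\le8cK^2\Delta<\Delta/4$ for all $n\le N$. So $\mathcal G\cap\{\ts\le N\}$ is empty.

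Suppose next that $K^2DB_2>C_2$. For each $j\le J-2$, consider the steps between the first time that $\tilde s\ge(j+1)P$ and the last earlier time that $\tilde s\le jP$. By Lemma~\ref{lem:cross}, one of them is not quiet. Each of these steps starts with $\tilde s\in(jP-1,(j+1)P)$, so a single step serves at most two values of $j$. The number of steps that are not quiet is therefore at least
\[
\frac{J-1}2\ge\frac\Delta{8(A+P_0)\ell}.
\]
The unconditional expectation of this number is
\[
Np\le\frac{2cK^4\Delta DB_2}{\ell^2}\cdot\frac{48^2\bar h^2\ell}{DB_2}=O\Big(\frac{c\Delta}\ell\Big).
\]
For small $c$, Markov's inequality gives $\Prob(\mathcal G\cap\{\ts\le N\})\le\frac14$.

In both cases $\Prob(\ts\le N)\le\frac14+\Prob(\mathcal G^c)\le\frac12$.
\end{proof}

\section{Technical Proofs in Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Let $\phi(t)=\min\{|t|,1\}$ and $\bar\phi(t)=\E\phi(t+Z)$, where $Z\sim\mathcal N(0,1)$. Then $F(x)=\E\,\bar\phi(\mathsf N(x,a)-g(a))$, which lies in $[0,1]$. Gaussian integration by parts gives
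\[
\bar\phi'(t)=\E\phi'(t+Z),\qquad \bar\phi''(t)=\E[\phi'(t+Z)Z],\qquad \bar\phi'''(t)=\E[\phi'(t+Z)(Z^2-1)].
\]
These are bounded in absolute value by $1$, $1$ and $2$, respectively.

The first three derivatives of $\mathsf N$ in $x$ have operator norm at most $1$. Its Hessian is block diagonal with blocks $k^{-1}\varphi''(a^Tx_j)aa^T$, so $|\tr\nabla^2\mathsf N|\le1$. Hence
\[
\nabla^2F=\E\big[\bar\phi''\,\nabla\mathsf N\,\nabla\mathsf N^T+\bar\phi'\,\nabla^2\mathsf N\big]
\]
has norm and trace at most $2$. Differentiating once more gives $\|\nabla^3F\|\le2+3+1=6$.

For each $x$, the gradient $\nabla f=\phi'(\mathsf N-b)\nabla\mathsf N$ exists almost surely. It has mean $\nabla F(x)$ and norm at most $1$. So we may take $B_2=1$, $B_3=4$ and $C_4=0$.
\end{proof}

\end{document}
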